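# A SHORT PROOF OF THE GOLUBEV–NUSSBAUM RISK BOUND IN SOBOLEV CLASS REGRESSION

Claude

*Autonomous unpublished manuscript*

Golubev and Nussbaum (1990) obtained a lower bound, with Pinsker's constant, for the asymptotic minimax $L_2$ risk in regression over a Sobolev ball. In their model the design has a continuous positive density. The errors are independent and centered, with laws in a shrinking Hellinger neighborhood of a regular law having a finite fourth moment. We give an elementary, self-contained proof under the original assumptions. A weighting inequality replaces the usual step of showing that the prior concentrates on the ball and that its remaining mass is harmless. The smoothness constraint then has to be checked only in expectation. The rest is the one-dimensional van Trees inequality, applied in an explicit trigonometric system. The weighted and localized lower bounds follow from the same construction.

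*Key words and phrases.* Nonparametric regression, minimax lower bound, Pinsker's constant, Hellinger neighborhood, van Trees inequality, product prior.

## 1. Introduction and main result.

For estimation over an ellipsoid in Gaussian white noise, Pinsker (1980) found the exact asymptotic constant of the minimax quadratic risk. Nussbaum (1985) carried the result over to regression with normal errors. Golubev and Nussbaum (1990), cited below as GN, showed that the lower bound persists for nonnormal errors whose law is known only approximately. Their proof uses eigenvalue asymptotics for a differential operator, local asymptotic normality and Le Cam's decision theory. Our purpose is to obtain their theorem by a direct calculation.

The observations are

$$y_i=f(x_i)+\xi_i,\qquad \int_0^{x_i}g=i/n,\qquad i=1,\dots,n, \tag{1.1}$$

where $g$ is a continuous positive probability density on $[0,1]$. Write $\|\cdot\|$ for the norm of $L_2=L_2(0,1)$. For an integer $m\ge1$ and $P>0$, put

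$$W_2^m=\{f\in L_2;\ D^mf\in L_2\},\qquad W_2^m(P)=\{f\in W_2^m;\ \|D^mf\|^2\le P\}.$$

Set $r=1/(2m+1)$. Pinsker's constant is

$$\gamma(m)=(2m+1)^r\left(\frac{m}{\pi(m+1)}\right)^{1-r}. \tag{1.2}$$

To describe the noise, let $H(Q,Q')=(\int(\sqrt{dQ}-\sqrt{dQ'})^2)^{1/2}$ be the Hellinger distance. Fix $c>0$ and a law $Q_0$ on $\mathbb R$ with

$$E_{Q_0}\xi=0,\qquad E_{Q_0}\xi^4<c,\qquad H(Q_0(\cdot+t),Q_0)=O(|t|)\quad\text{as }t\to0. \tag{1.3}$$

Its variance $\sigma^2$ is positive, since the last condition excludes a point mass. Let

$$\tau_n\to0,\qquad \tau_nn^{(1-r)/2}\to\infty, \tag{1.4}$$

and define

$$\mathbb Q_n=\{Q;\ H(Q_0,Q)\le\tau_n,\ E_Q\xi=0,\ E_Q\xi^4<c\}.$$

The law $\Pi$ of $(\xi_1,\dots,\xi_n)$ ranges over the set $\mathbb Q_n^*$ of products $Q_1\otimes\dots\otimes Q_n$ with all $Q_i\in\mathbb Q_n$. The asymptotic minimax risk is

$$\Delta=\liminf_n\ \inf_{\hat f}\ \sup_{f\in W_2^m(P),\ \Pi\in\mathbb Q_n^*}n^{1-r}E_{f,\Pi}\|\hat f-f\|^2. \tag{1.5}$$

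Here $\hat f$ runs through all measurable maps from $\mathbb R^n$ to $L_2$, so it may depend on $m$, $P$, $g$ and $Q_0$. The main theorem of GN reads as follows.

**THEOREM 1.** *In the model* (1.1), *under* (1.3) *and* (1.4),

$$\Delta\ge\gamma(m)(\sigma^2d)^{1-r}P^r,\qquad d=\int_0^1g^{-1}.$$

We prove it together with their second theorem, of which it is the case $w\equiv1$.

**THEOREM 2.** *Let $w$ be continuous and positive on $[0,1]$, and define $\Delta_w$ by* (1.5) *with the loss $\int_0^1w(\hat f-f)^2$. Under the assumptions of Theorem* 1,

$$\Delta_w\ge\gamma(m)(\sigma^2d)^{1-r}P^r,\qquad d=\int_0^1g^{-1}w^{1+1/(2m)}.$$

REMARK 1. These are lower bounds, as in GN. Their attainability is discussed in Section 3 of that paper and is not treated here.

REMARK 2. The proof uses no limit theorem of probability, not even the law of large numbers, and it does not assume Pinsker's theorem. The only statistical inequality needed from the literature is that of van Trees, which is proved in the Appendix.

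Section 2 relates the argument to earlier ones, and Section 3 states the localized bounds. Sections 4.1–4.3 and the Appendix make up the entire proof of Theorems 1 and 2.

Integrals with no measure indicated are Lebesgue integrals, and $z_+=\max(z,0)$.

## 2. Some background on lower bounds of Pinsker type.

Such bounds are customarily proved in three steps. One puts a product prior on the coefficients of $f$, evaluates the Bayes risk, and corrects for the part of the prior lying outside the ball. See Tsybakov (2009), Chapter 3, for the Gaussian case.

For the first step, GN divide $[0,1]$ into cells of length of order $n^{-r}$ and use a bounded number of bounded coefficients in each, with Pinsker's variances. They perturb the noise law along a least favorable family, in the manner of Levit (1975). We take over these ideas, and Lemma 2 below is their perturbation, with its proof supplied. The cells keep $f$ uniformly of order $n^{-(1-r)/2}$. This matters because (1.4) leaves no room for a logarithmic factor.

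Within a cell, GN use eigenfunctions of a boundary value problem of order $2m$. Galtchouk and Pergamenshchikov (2009) use trigonometric functions times a smooth cutoff, which costs exact orthogonality and requires a further limit. We orthonormalize the functions $\sin^m(\pi x)\cos^l(\pi x)$, which amounts to using the classical Gegenbauer polynomials. Bernstein's inequality in $L_2$ then gives the correct constant at once.

For the second step, the van Trees (1968) inequality is the established substitute for convergence of experiments; see Gill and Levit (1995). Its use for Pinsker's bound, with compactly supported and nearly normal priors, is due to Belitser and Levit (1995, 1996). They treat ellipsoids in white noise and equidistant regression. Galtchouk and Pergamenshchikov (2009) combine the inequality with cells, and theirs is the closest argument to ours that we know. Their design is equidistant and their lower bound is computed at the normal law, which need not belong to $\mathbb Q_n$. Young (2026) has recently sharpened the inequality, but its classical form suffices here.

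These proofs all retain the third step. One shows that the prior probability of the ball tends to one, and then bounds the risk contributed by its complement. This is done in Lemmas 5 and 6 of GN and in Propositions 6.2–6.4 of Galtchouk and Pergamenshchikov (arXiv version). We instead multiply the prior by

$$U=(\sqrt P-\|D^mf\|)_+ .$$

The resulting measure lives on the ball. Its mass is bounded away from zero as soon as the prior mean of $\|D^mf\|^2$ stays below $P$ by a fixed margin. A single coefficient has little effect on $U$, so the one-dimensional Bayes bounds survive the multiplication. Lemma 3 makes this precise; we have not found it in earlier work. No deviation probability, remainder risk or projection of the estimator is needed.

## 3. Localized bounds.

Section 4 of GN gives two refinements, the second with a sketch of proof. That one goes back to Golubev (1987) in the Gaussian case. Both follow from our construction.

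**THEOREM 3.** *Assume the conditions of Theorem* 2.

(a) *For any given square integrable function $f_0$ on $[0,1]$, the bound of Theorem* 2 *holds with $W_2^m(P)$ replaced by*

$$\{f;\ f-f_0\in W_2^m(P),\ \sup_x|f(x)-f_0(x)|\le\tau_n\}.$$

(b) *Let $v$ be continuous and positive on $[0,1]$, and let $\tau_n^*\to0$, $\tau_n^*n^{r/2}\to\infty$. Define $\Delta_{w,v}$ like $\Delta_w$, with $W_2^m(P)$ replaced by*

$$\Big\{f\in W_2^m;\ \sup_x\Big|\int_0^x\big((D^mf)^2-v\big)\Big|\le\tau_n^*\Big\}.$$

*Then $\Delta_{w,v}\ge\gamma(m)\sigma^{2(1-r)}\int_0^1wv^rg^{r-1}$.*

## 4. Proofs.

### 4.1. *Analytic preliminaries.*

**LEMMA 1.** *There are smooth functions $\varphi_j$, $j\ge m$, orthonormal in $L_2$, which have zeros of order at least $m$ at $0$ and $1$ and satisfy $\|D^l\varphi_j\|\le(\pi j)^l$ for all $l\ge1$.*

PROOF. Apply the Gram–Schmidt process to the linearly independent functions

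$$\sin^m(\pi x)\cos^{j-m}(\pi x),\qquad j=m,m+1,\dots.$$

The common factor $\sin^m(\pi x)$ provides the zeros. Each $\varphi_j$ is a trigonometric polynomial in $\pi x$ of degree at most $j$, so Parseval's identity gives

$$\int_{-1}^1(D^l\varphi_j)^2\le(\pi j)^{2l}\int_{-1}^1\varphi_j^2.$$

Both integrands are even, since $\varphi_j$ is even or odd according to the parity of $m$. □

For an integer $q\ge1$, define the cells $I_k=[(k-1)/q,k/q]$, $k=1,\dots,q$, and put

$$g_k=\max_{I_k}g,\qquad w_k=\min_{I_k}w.$$

Let $\varphi_{jk}(x)=q^{1/2}\varphi_j(qx-k+1)$ on $I_k$ and $\varphi_{jk}=0$ elsewhere. By Lemma 1 these functions are orthonormal, belong to $W_2^m$ and satisfy

$$\|D^l\varphi_{jk}\|\le(\pi qj)^l,\qquad 1\le l\le m. \tag{4.1}$$

Put $x_0=0$. Since $ng$ is a probability density on $[x_{i-1},x_i]$, every absolutely continuous $u$ satisfies

$$u(x_i)\le\int_{x_{i-1}}^{x_i}(ngu+|u'|).$$

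Take $u=\varphi_{jk}^2$ and sum over $i$. As $\int|u'|\le2\|\varphi_{jk}\|\,\|D\varphi_{jk}\|$, we get

$$\sum_{i=1}^n\varphi_{jk}^2(x_i)\le ng_k+2\pi qj. \tag{4.2}$$

### 4.2. *A parametric submodel.*

Fix $\varepsilon\in(0,1)$. We first choose a family of laws for one observation, indexed by its mean.

**LEMMA 2.** *There is a bounded function $\psi$ with $\int\psi\,dQ_0=0$ such that, for all sufficiently small $|t|$:*

(i) *$dF_t=(1+t\psi)\,dQ_0$ is a probability measure with mean $t$, and*

$$\int\frac{\psi^2}{1+t\psi}\,dQ_0\le\frac{1+\varepsilon}{\sigma^2};$$

(ii) *the centered law $F_t(\cdot+t)$ has fourth moment less than $c$ and Hellinger distance $O(|t|)$ from $Q_0$.*

PROOF. Let $u_L(y)=\max(-L,\min(y,L))$ and

$$\psi=\frac{u_L-\int u_L\,dQ_0}{\int yu_L(y)\,dQ_0(y)}.$$

Then $\int\psi\,dQ_0=0$ and $\int y\psi\,dQ_0=1$. As $L\to\infty$, $\int\psi^2dQ_0\to\sigma^{-2}$. Fix $L$ so that this integral is less than $(1+\varepsilon)/\sigma^2$. The integral in (i) and the fourth moment $\int(y-t)^4(1+t\psi)\,dQ_0$ are continuous at $t=0$, which gives the bounds on both.

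Finally, by the triangle inequality and the shift invariance of $H$,

$$H(F_t(\cdot+t),Q_0)\le H(F_t,Q_0)+H(Q_0(\cdot+t),Q_0).$$

The first term is at most $|t|\sup|\psi|$, since $|\sqrt{1+z}-1|\le|z|$. The second is $O(|t|)$ by (1.3). □

For the shape of the prior we need an even $C^1$ function $h$, supported in some interval $[-M,M]$, with

$$\int h^2=1,\qquad\int x^2h^2(x)\,dx=1,\qquad4\int(h')^2\le1+\varepsilon. \tag{4.3}$$

For the square root of the standard normal density, all three left-hand sides equal 1. Multiply it by $\chi(x/L)$, where $\chi$ is smooth, even and compactly supported, with $\chi(0)=1$. By dominated convergence the three quantities tend to 1 as $L\to\infty$. For large $L$, normalization and a change of scale give (4.3).

Next we choose the variances. Put

$$b(x)=1-x^m,\qquad A=\int_0^1b=\frac m{m+1},\qquad C_0=rA\sigma^2\pi^{2m}.$$

Direct integration and (1.2) give

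$$\int_0^1b(1-b)=rA,\qquad A\sigma^2C_0^{-r}=\gamma(m)\sigma^{2(1-r)}. \tag{4.4}$$

Let $v$ be a continuous positive function on $[0,1]$, to be specified later. It governs how $(D^mf)^2$ is spread over the interval. Define the function

$$\kappa=\big((1-\varepsilon)gv/C_0\big)^r.$$

By convergence of Riemann sums, we can fix $s$ so large that, for all $z\ge s\min\kappa$,

$$\sum_{m\le j<z}b(j/z)\ge(1-\varepsilon)Az,\qquad\sum_{m\le j<z}b(j/z)\big(1-b(j/z)\big)\le(1+\varepsilon)rAz. \tag{4.5}$$

Take $q=\lfloor n^r/s\rfloor$ cells and put $s_k=s\kappa(k/q)$. For $1\le k\le q$ and $m\le j<s_k$, define

$$e_k=\frac{\sigma^2}{ng_k},\qquad b_{jk}=b(j/s_k),\qquad a_{jk}=\Big(\frac{e_kb_{jk}}{1-b_{jk}}\Big)^{1/2}. \tag{4.6}$$

Our regression functions are

$$f_\theta=\sum_{j,k}\theta_{jk}\varphi_{jk},\qquad\theta\in\Theta=\prod_{j,k}[-Ma_{jk},Ma_{jk}].$$

Under the prior $\nu$, the variables $\theta_{jk}/a_{jk}$ are independent with density $h^2$.

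From now on $n\to\infty$ with $\varepsilon$, $v$ and $s$ fixed. All estimates are uniform in $j$, $k$, $\theta$ and the estimator. The $s_k$ are bounded, so each cell carries a bounded number of terms and $a_{jk}=O(n^{-1/2})$. Hence, by (1.4),

$$\sup_x|f_\theta(x)|=O\big((q/n)^{1/2}\big)=O\big(n^{-(1-r)/2}\big)=o(\tau_n). \tag{4.7}$$

Given $\theta$, let the $y_i$ be independent with laws $F_{f_\theta(x_i)}$, and write $E_\theta$ for the corresponding expectation. By (4.7) and Lemma 2, for large $n$ and every $\theta\in\Theta$, the errors $y_i-f_\theta(x_i)$ have their joint law in $\mathbb Q_n^*$.

### 4.3. *Main argument.*

The functions $f_\theta$ need not lie in $W_2^m(P)$. The following inequality takes care of this.

**LEMMA 3.** *Let $\nu$ be a product probability measure on a finite product $\Theta$ of compact intervals. For each coordinate $\alpha$, let $L_\alpha\ge0$ be a measurable function on $\Theta$ whose $\nu$-average over $\theta_\alpha$ is at least $B_\alpha\ge0$, whatever the other coordinates. Let $U\ge0$ be continuous with $E_\nu U>0$, and suppose that changing any one coordinate changes $U$ by at most $\eta$. Then*

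$$\sup_{\theta:\,U(\theta)>0}\ \sum_\alpha L_\alpha(\theta)\ge\Big(1-\frac\eta{E_\nu U}\Big)\sum_\alpha B_\alpha.$$

PROOF. Call the supremum $R$, and let $U_\alpha$ be the minimum of $U$ over $\theta_\alpha$. Then $U_\alpha$ is nonnegative, does not depend on $\theta_\alpha$, and satisfies $U-\eta\le U_\alpha\le U$. Integrating over $\theta_\alpha$ first, we obtain

$$R\,E_\nu U\ge\sum_\alpha E_\nu(UL_\alpha)\ge\sum_\alpha E_\nu(U_\alpha L_\alpha)\ge\sum_\alpha B_\alpha E_\nu U_\alpha\ge(E_\nu U-\eta)\sum_\alpha B_\alpha.\qquad\square$$

PROOF OF THEOREMS 1 AND 2. Let $\hat f$ be any estimator and put $\hat\theta_{jk}=\int\hat f\varphi_{jk}$. Bessel's inequality on each cell gives

$$E_\theta\int w(\hat f-f_\theta)^2\ge\sum_{j,k}L_{jk}(\theta),\qquad L_{jk}(\theta)=w_kE_\theta(\hat\theta_{jk}-\theta_{jk})^2. \tag{4.8}$$

*One coefficient.* With respect to $Q_0^{\otimes n}$, the data have density $\prod_i(1+f_\theta(x_i)\psi(y_i))$. For large $n$ all factors lie in $[1/2,3/2]$. The score for $\theta_{jk}$ is

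$$\sum_i\frac{\varphi_{jk}(x_i)\psi(y_i)}{1+f_\theta(x_i)\psi(y_i)},$$

a sum of independent centered terms. By Lemma 2(i) and (4.2), its variance is at most $(1+\varepsilon)\sigma^{-2}(ng_k+2\pi qj)$. For large $n$ this is at most $(1+\varepsilon)^2/e_k$. By (4.3), the prior of $\theta_{jk}$ has information at most $(1+\varepsilon)/a_{jk}^2$.

Apply Theorem A1 of the Appendix with the other coordinates held fixed. The average of $L_{jk}$ over $\theta_{jk}$ is then at least

$$B_{jk}:=\frac{w_k}{(1+\varepsilon)^2(e_k^{-1}+a_{jk}^{-2})}=\frac{w_ke_kb_{jk}}{(1+\varepsilon)^2}. \tag{4.9}$$

*Two sums.* The first inequality in (4.5) yields

$$\sum_{j,k}B_{jk}\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\,A\sigma^2\,\frac{qs}n\cdot\frac1q\sum_k\frac{w_k\kappa(k/q)}{g_k}.$$

Here $qs/n^r\to1$, and the last average tends to $\int w\kappa/g$. By (4.4) and the definition of $\kappa$,

$$\liminf_nn^{1-r}\sum_{j,k}B_{jk}\ge\frac{(1-\varepsilon)^{1+r}}{(1+\varepsilon)^2}\,\gamma(m)\sigma^{2(1-r)}\int wv^rg^{r-1}. \tag{4.10}$$

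The $\theta_{jk}$ are independent and centered, with variances $a_{jk}^2$. Using (4.1), the identity $j^m=s_k^m(1-b_{jk})$ and the second inequality in (4.5), we find

$$\begin{aligned}E_\nu\int_{I_k}(D^mf_\theta)^2&\le\sum_ja_{jk}^2(\pi qj)^{2m}=e_k(\pi qs_k)^{2m}\sum_jb_{jk}(1-b_{jk})\\&\le(1+\varepsilon)\frac{C_0(qs_k)^{2m+1}}{qng_k}\le(1-\varepsilon^2)\frac{v(k/q)}q.\end{aligned} \tag{4.11}$$

The last step uses $(qs)^{2m+1}\le n$ and $g(k/q)\le g_k$.

*The constraint.* Now take $v=Pw^{1+1/(2m)}/(gd)$, so that

$$\int v=P,\qquad\int wv^rg^{r-1}=d^{1-r}P^r.$$

Put $U(\theta)=(\sqrt P-\|D^mf_\theta\|)_+$. Summing (4.11) over $k$ gives

$$E_\nu U\ge\sqrt P-\big(E_\nu\|D^mf_\theta\|^2\big)^{1/2}\ge\sqrt P\big(1-\sqrt{1-\varepsilon^2}\big)-o(1).$$

By the triangle inequality and (4.1), one coordinate changes $U$ by at most

$$\eta=2M\max_{j,k}a_{jk}(\pi qj)^m=O(n^{-1/2}q^m)=O(n^{-r/2}).$$

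Thus $\eta/E_\nu U\to0$. Wherever $U>0$ we have $f_\theta\in W_2^m(P)$, and the noise law is admissible by Section 4.2. Lemma 3, (4.8) and (4.9) show that every estimator has maximal risk at least $(1-o(1))\sum B_{jk}$, a bound which does not depend on the estimator. By (4.10),

$$\Delta_w\ge\frac{(1-\varepsilon)^{1+r}}{(1+\varepsilon)^2}\,\gamma(m)(\sigma^2d)^{1-r}P^r.$$

Let $\varepsilon\to0$. □

### 4.4. *The localized bounds.*

PROOF OF THEOREM 3. For (a), subtract $f_0(x_i)$ from $y_i$ and $f_0$ from the estimator. This reduces the claim to $f_0=0$, where it follows from the preceding proof and (4.7).

For (b), carry out the construction with the given $v$. For large $n$, the right-hand side of (4.11) is at most $\int_{I_k}v$ for every $k$. In each cell, increase $a_{mk}$ until

$$Z_k=\int_{I_k}\big((D^mf_\theta)^2-v\big)$$

has prior mean zero. Then $a_{mk}^2q^{2m}\|D^m\varphi_m\|^2\le\int_{I_k}v$, and $\|D^m\varphi_m\|>0$, so still $a_{mk}=O(n^{-1/2})$. Hence (4.7) remains true. A larger $a_{mk}$ only lowers the prior information, so the original $B_{jk}$ remain valid lower bounds, and (4.10) applies.

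On $\Theta$ we have $\int_{I_k}(D^mf_\theta)^2=O(q^{2m}/n)=O(1/q)$. The $Z_k$ are therefore independent, centered and $O(1/q)$, and

$$Y:=\sup_x\Big|\int_0^x\big((D^mf_\theta)^2-v\big)\Big|\le\max_k|Z_1+\dots+Z_k|+O(1/q).$$

Doob's inequality $E_\nu\max_k|Z_1+\dots+Z_k|^2\le4\sum_kE_\nu Z_k^2$ gives $E_\nu Y=O(n^{-r/2})=o(\tau_n^*)$. Take $U=(\tau_n^*-Y)_+$, so that $E_\nu U\ge(1-o(1))\tau_n^*$. One coordinate affects only one cell, so we may take $\eta=O(1/q)=o(\tau_n^*)$. Apply Lemma 3 and (4.10), and let $\varepsilon\to0$. □

## APPENDIX

**An information inequality.** This is the van Trees (1968) inequality in the simple form used above. The proof is the standard one; compare Gill and Levit (1995).

**THEOREM A1.** *Let $J$ be a compact interval, and let $p(y,t)$, $t\in J$, be probability densities with respect to a probability measure $\mu$. Assume that $p$ is $C^1$ in $t$, that $p$, $1/p$ and $\dot p=\partial p/\partial t$ are bounded, and that $\int\dot p^2/p\,d\mu\le\mathcal I$ for all $t$. Let $\rho\in C^1(J)$ vanish at the endpoints, with $\int\rho^2=1$. Then, for every statistic $T$,*

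$$\iint(T(y)-t)^2p(y,t)\rho^2(t)\,d\mu(y)\,dt\ge\frac1{\mathcal I+4\int(\rho')^2}.$$

The quantity $4\int(\rho')^2$ is the information of the prior density $\rho^2$.

PROOF. We may assume that the left-hand side is finite. For each $y$, integration by parts gives

$$\int(T-t)\,\partial_t(p\rho^2)\,dt=\int p\rho^2\,dt.$$

Integrating over $y$, we obtain

$$1=\iint\big[(T-t)\rho\big]\,\big[\rho\dot p/p+2\rho'\big]\,p\,d\mu\,dt.$$

Both brackets are square integrable for $p\,d\mu\,dt$, which justifies Fubini's theorem. The square of the second has integral at most $\mathcal I+4\int(\rho')^2$, since $\int\dot p\,d\mu=0$ makes the cross term vanish. The Cauchy–Schwarz inequality completes the proof. □

## REFERENCES

BELITSER, E. N. and LEVIT, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

BELITSER, E. N. and LEVIT, B. Y. (1996). Asymptotically minimax nonparametric regression in $L_2$. *Statistics* **28** 105–122.

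GALTCHOUK, L. and PERGAMENSHCHIKOV, S. (2009). Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression. *J. Korean Statist. Soc.* **38** 305–322. arXiv:1002.1537.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, G. K. (1987). Adaptive asymptotically minimax estimates of smooth signals. *Problemy Peredachi Informatsii* **23** (1) 57–67 (in Russian).

GOLUBEV, G. K. and NUSSBAUM, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18** 758–778.

LEVIT, B. YA. (1975). On the efficiency of a class of nonparametric estimates. *Theory Probab. Appl.* **20** 723–740.

NUSSBAUM, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13** 984–997.

PINSKER, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.

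TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

VAN TREES, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I.* Wiley, New York.

YOUNG, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
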